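# PSEUDO-TRANSIENT CONTINUATION AND HESSENBERG SYSTEMS OF INDEX TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation computes a steady state by linearly implicit Euler steps whose size is governed by the steady-state residual. Coffey, Kelley, and Keyes proved its global convergence for semi-explicit differential-algebraic equations (DAEs) of index one, assuming among other things that the time steps stay bounded away from zero. We prove global convergence of the same algorithm when Hessenberg constraints of index two are present, and also when Hessenberg constraints of index three are present and the algebraic variables enter affinely, as they do in constrained mechanics. We assume that the data are smooth, that the trajectory is regular and tends to a linearly stable steady state, and that the first time step $\delta_0$ is small. The lower bound on the time steps is proved, and the terminal phase begins within $O(1/\delta_0)$ iterations. At index three the computed multipliers can have errors of order one, which feed back into the time step. The main estimate shows that this feedback stays bounded. We also construct a Hessenberg system of index three with nonlinear multipliers, and affine ones of every higher index, on which the iteration misses the steady state for every choice of time steps.

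**Key words.** pseudo-transient continuation, switched evolution relaxation, global convergence, higher-index differential-algebraic equations, constrained mechanical systems

**AMS subject classifications.** 65H10, 65L20, 65L80

## 1. Introduction

A nonlinear system $F(x)=0$ that comes from a time-dependent model often has several roots, and the one of interest is the limit of a particular trajectory. Pseudo-transient continuation ($\Psi$tc) is designed to find that root. It follows the trajectory with short steps while the residual is large and turns into Newton's method as the residual falls. Each iteration costs one linear solve.

We consider semi-explicit dynamics

$$D(x)x'=-F(x),\quad x(0)=x_0,\qquad x=\begin{pmatrix}u\\ v\end{pmatrix},\quad F=\begin{pmatrix}f\\ g\end{pmatrix},\quad D(x)=\begin{pmatrix}V(u)&0\\0&0\end{pmatrix},\tag{1.1}$$

where $u,f\in R^{N_1}$, $v,g\in R^{N_2}$, $N=N_1+N_2$, and $V$ is nonsingular. The $\Psi$tc iteration is

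$$x_{n+1}=x_n-\big(\delta_n^{-1}D(x_n)+F'(x_n)\big)^{-1}F(x_n).\tag{1.2}$$

With $r_n=\|F(x_n)\|$, the switched evolution relaxation (SER) rule [13] sets

$$\delta_{n+1}=\phi\Big(\delta_n\frac{r_n}{r_{n+1}}\Big),\qquad \phi(\xi)=\begin{cases}\xi,&\xi\le\xi_t,\\ \delta_{\max},&\xi>\xi_t.\end{cases}\tag{1.3}$$

Here either $0<\xi_t=\delta_{\max}\le\infty$ or $0<\xi_t<\delta_{\max}=\infty$. An infinite time step is a Newton step. If $r_n=0$ the iteration stops, and we regard $\{x_n\}$ as constant from then on. Norms are Euclidean unless marked otherwise.

### 1.1. Index-One Dynamics

Kelley and Keyes [9] analyzed (1.2)–(1.3) for ordinary differential equations. They divided the iteration into an initial phase of accurate integration, a middle phase in which the time step grows, and a terminal phase of fast convergence. We use the same division.

The result closest to ours is that of Coffey, Kelley, and Keyes [4, Theorem 2.2]. They take $V$ constant and $g_v$ nonsingular, so that (1.1) has index one, and suppose that $x(t)\to x^*$. They conclude that $x_n\to x^*$ for small $\delta_0$ under three further hypotheses. The first is that neighboring trajectories converge to $x^*$ and that $\delta^{-1}D+F'(x)$ and its inverse obey uniform bounds near the trajectory for all $\delta>0$. The second is that

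$$\|(D+\delta F'(x))^{-1}D\|\le(1+\beta\delta)^{-1}\tag{1.4}$$

for some $\beta>0$, all $\delta>0$, and all $x$ near $x^*$. The third is that $\inf_n\delta_n>0$, which is a condition on the output of the algorithm.

Fowler and Kelley [6] carried the index-one theory over to nonsmooth $F$, and Chen and Qi [3] treated nonsmooth equations with inequality constraints. Kelley et al. [10] handled dynamics on subsets of $R^N$, including certain manifolds, by adding a projection to the iteration. Deuflhard [5] developed a different step control for problems with dynamical invariants. We know of no global convergence theorem for (1.2)–(1.3) with nonlinear constraints of index above one.

### 1.2. Higher-Index Dynamics

Two standard models fall outside this theory. Incompressible flow in velocity-pressure variables, to which $\Psi$tc is applied in practice [1], has index two. A mechanical system with position constraints has index three [2, 8].

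The hypotheses of [4] cannot be carried over to these problems. If $g_v(x^*)$ is singular, choose $w=(0,w_v)\ne0$ with $g_vw_v=0$ and put $\tilde w=(V^{-1}f_vw_v,0)$. Then $(D+\delta F'(x^*))^{-1}D\tilde w=w/\delta$ whenever the inverse exists, so (1.4) fails in every norm.

The method of proof, which shows that $x_n$ follows $x(t)$, also fails at index three. For the backward Euler method it is well known that the first step, and each change of step size, can produce errors of order one in index-three variables [7]. The same happens in (1.2), as we show in §3.2. Under SER these errors change the residual by an amount of order one. This changes the next time step, which produces new errors. Convergence results for implicit and linearly implicit integrators of higher-index systems [8, 11, 12, 14] do not address this loop.

The purpose of this paper is to prove that the unmodified algorithm nevertheless converges. The main result, Theorem 2.5, covers mixtures of index-one and Hessenberg index-two constraints. It also covers Hessenberg index-three constraints when $F$ is affine in $v$. For a smooth problem with a regular convergent trajectory and small $\delta_0$, it replaces the three further hypotheses of §1.1 by linear stability of $x^*$, and it bounds the number of iterations. We prove it in §2. In §3 we give applications and show that the theorem becomes false if the affine restriction is dropped or the index is raised.

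## 2. $\Psi$tc for Higher-Index Equations

We partition $u=(y,z)$ and consider systems with

$$V=\begin{pmatrix}V_1&0\\0&V_2(u)\end{pmatrix},\qquad f=\begin{pmatrix}f_1(u)\\ f_2(u,v)\end{pmatrix},\qquad g=\begin{pmatrix}g_1(u,v)\\ g_2(u)\\ g_3(y)\end{pmatrix},\tag{2.1}$$

where $V_1$ is constant. The block $g_i$ contains the constraints of index $i$, and any block may be absent. If $g_3$ is absent one may take $y$ to be absent too, and then (2.1) places no restriction on $V$ or $f$.

Define

$$p=-V^{-1}f,\quad a=-V_1^{-1}f_1,\quad \gamma_3(u)=g_3'(y)a(u),\quad \gamma=\begin{pmatrix}g_2\\ \gamma_3\end{pmatrix},\quad H(x)=\begin{pmatrix}g_1(x)\\ \gamma'(u)p(x)\end{pmatrix}.\tag{2.2}$$

Along a solution, $u'=p(x)$ and $y'=a(u)$. Differentiating the constraints shows that $\gamma$ and $H$ vanish there. The $N_2$ equations $H=0$ determine $v$.

**ASSUMPTION 2.1.**

1. *The system has the form (2.1). $F$ and $V$ are $C^2$, $g_3$ is $C^3$, and $V$ is nonsingular.*
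2. *Either* (A) *$g_3$ is absent, or* (B) *$g_3$ is present and $F(u,\cdot)$ is affine for each $u$.*
3. *$F(x_0)\neq0$, and (1.1) has a solution on $[0,\infty)$, with $u$ of class $C^1$ and $v$ continuous, such that $x(t)\to x^*$.*
4. *$H_v$ is nonsingular on the compact set $\Gamma=\{x(t):t\ge0\}\cup\{x^*\}$.*

Part 4 is the usual regularity condition. It reduces to nonsingularity of $g_v$ at index one and of $g_uV^{-1}f_v$ for a pure index-two system. Since $u(t)$ converges and $u'(t)\to p(x^*)$, we have $p(x^*)=0$, and hence $F(x^*)=0$.

**ASSUMPTION 2.2.** *$\lambda D(x^*)+F'(x^*)$ is nonsingular for every complex $\lambda$ with $\operatorname{Re}\lambda\ge0$.*

At index one, these assumptions follow from those of [4], apart from the trivial case $F(x_0)=0$. To check Assumption 2.2, suppose that $(\lambda D+F'(x^*))w=0$ with $w\ne0$. Then $w$ is an eigenvector of the matrix in (1.4) with eigenvalue $(1-\delta\lambda)^{-1}$. Hence $|1-\delta\lambda|\ge1+\beta\delta$, and letting $\delta\to0$ gives $\operatorname{Re}\lambda\le-\beta$.

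Throughout, $e_n=x_n-x^*$.

### 2.1. Local Convergence

The local result does not use (2.1) and holds at any index.

We first record some consequences of Assumption 2.2. The matrix $A=F'(x^*)$ is nonsingular, so there is $\kappa\ge1$ such that

$$\kappa^{-1}\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|\quad\text{near }x^*.\tag{2.3}$$

Let $K=A^{-1}D(x^*)$, let $P$ be the projector onto $\operatorname{ran}K^N$ along $\ker K^N$, and let $J$ be the inverse of $K$ on $\operatorname{ran}P$. The eigenvalues of $J$ have positive real parts. By Lyapunov's theorem there are $\beta>0$ and an inner product on $\operatorname{ran}P$ with $\langle J\zeta,\zeta\rangle_*\ge\beta\|\zeta\|_*^2$. Therefore

$$\|(I+\delta J)^{-1}\|_*\le(1+\beta\delta)^{-1}\qquad(\delta>0).\tag{2.4}$$

**THEOREM 2.1.** *Let $F$ be $C^2$ and $D$ be $C^1$ near a root $x^*$ that satisfies Assumption 2.2. For each $\tau_0>0$ there are $\epsilon,\tau,C>0$ and $\theta\in(0,1)$ with the following property. If $\|e_m\|\le\epsilon$ and $\delta_m\ge\tau_0$, then for all $n\ge m$ the iteration (1.2)–(1.3) is well defined, $\delta_n\ge\tau$, and*

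$$\|e_n\|\le C\theta^{n-m}\|e_m\|,\qquad \|e_{n+1}\|\le C\|e_n\|\big(\delta_n^{-1}+\|e_n\|\big).\tag{2.5}$$

*If $\delta_{\max}=\infty$, then also*

$$\|e_m\|\,\|e_{n+1}\|\le C\|e_n\|^2.\tag{2.6}$$

*If $\delta_{\max}$ is finite and exceeds a constant depending only on $F$, $D$, and $x^*$, then $\delta_n=\delta_{\max}$ for all large $n$.*

*Proof.* We may take $m=0$ and $\tau_0\le\xi_t$. All balls below are taken small enough that (2.3) holds in them.

The linearization of a step at $x^*$ is $E(\delta)=(K+\delta I)^{-1}K$, with $E(\infty)=0$. On $\operatorname{ran}P$ it equals $(I+\delta J)^{-1}$. A product of $N$ such matrices contains the factor $K^N$ and so vanishes on $\ker P$. Hence there is $C_0$, independent of the time steps, such that

$$\|E(\delta_{n-1})\cdots E(\delta_k)\|\le C_0\prod_{j=k}^{n-1}(1+\beta\delta_j)^{-1}\qquad\text{if }n-k\ge N.\tag{2.7}$$

The error satisfies

$$\big(\delta_n^{-1}D(x_n)+F'(x_n)\big)e_{n+1}=\delta_n^{-1}D(x_n)e_n+F'(x_n)e_n-F(x_n).$$

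For each $s>0$, the inverse of $\delta^{-1}D(x^*)+A$ is bounded on $s\le\delta\le\infty$. So there are $\epsilon(s)>0$ and $M(s)\ge1$ such that, if $\delta_n\ge s$ and $\|e_n\|\le\epsilon(s)$, the step is well defined and

$$\|e_{n+1}-E(\delta_n)e_n\|\le M(s)\|e_n\|^2,\quad \|E(\delta_n)\|\le M(s)\delta_n^{-1},\quad \|e_{n+1}\|\le M(s)\|e_n\|.\tag{2.8}$$

Define

$$\tau_{i+1}=\frac{\tau_i}{\kappa^2M(\tau_i)},\qquad \tau=\min\Big\{\tau_N,\ \frac{\tau_0}{\kappa^2(C_0+1)}\Big\}.$$

Consider a run of iterations from $k$ to $n$ in which $\delta_k,\dots,\delta_{n-1}\ge\tau$. Choose $\ell\ge N$ with $C_0(1+\beta\tau)^{-\ell}\le1/4$. By (2.8) there is $\epsilon'>0$ such that, if $\|e_k\|\le\epsilon'$ and $n-k\le2\ell$, the run is well defined and

$$\|e_n-E(\delta_{n-1})\cdots E(\delta_k)e_k\|\le\|e_k\|/4.$$

Thus a block of $\ell$ steps at least halves the error. A block of between $N$ and $2\ell$ steps multiplies it by at most $C_0+1$, and a shorter block multiplies it by a bounded factor. Splitting a run of any length into blocks, we obtain constants $C_1\ge1$ and $\theta<1$ such that $\|e_k\|\le\epsilon'$ implies

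$$\|e_n\|\le C_1\theta^{n-k}\|e_k\|,\qquad\text{and}\qquad \|e_n\|\le(C_0+1)\|e_k\|\ \text{ if }n-k\ge N.\tag{2.9}$$

Choose $\epsilon$ so that $C_1\epsilon\le\min\{\epsilon',\epsilon(\tau),\epsilon(\tau_0),\dots,\epsilon(\tau_N)\}$. We prove $\delta_n\ge\tau$ by induction. If this holds at all earlier indices, then $\|e_j\|\le C_1\epsilon$ for $j\le n$. Suppose $\delta_n<\tau_0$, and let $k<n$ be the last index with $\delta_k\ge\tau_0$. Since $\phi(\xi)<\tau_0$ implies $\phi(\xi)=\xi$, we have $\delta_j=\delta_kr_k/r_j$ for $k\le j\le n$. If $n-k\le N$, then (2.3) and (2.8) give $\delta_{k+i}\ge\tau_i$ successively, so $\delta_n\ge\tau_N$. If $n-k>N$, then (2.9) gives $\delta_n\ge\tau_0/(\kappa^2(C_0+1))$. In both cases $\delta_n\ge\tau$. Now (2.5) follows from (2.8) and (2.9).

If $\delta_{\max}=\infty$, then $\phi(\xi)\ge\xi$. Hence $\delta_n^{-1}\le\kappa^2\|e_n\|/(\tau_0\|e_0\|)$, which gives (2.6).

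Finally, let $2\kappa^2M(1)\le\delta_{\max}<\infty$. Since $r_n\to0$, we have $\delta_n=\delta_{\max}$ infinitely often. At a sufficiently late such index, (2.8) with $s=1$ gives $r_{n+1}\le r_n$. So $\delta_{n+1}=\delta_{\max}$, and the argument repeats. $\square$

### 2.2. Control of the Time Step

In this subsection Assumption 2.1 is in force. We write

$$h=\delta_0r_0,\qquad \Delta x_n=x_{n+1}-x_n,\qquad q_n=\Delta u_n/\delta_n,\qquad q_n^y=\Delta y_n/\delta_n.$$

Constants $C$, and those implied by $O(\cdot)$, do not depend on $h$ or $n$. The notation $X\asymp Y$ means $C^{-1}X\le Y\le CX$.

The variables that will follow the trajectory are $\pi x=x$ in case (A) and $\pi x=u$ in case (B). Let

$$S(\rho)=\{x:\ \|\pi(x-\hat x)\|\le\rho\text{ for some }\hat x\in\Gamma\}.$$

In case (B) this set is unbounded in $v$, but $F_v$, $p_v$, and $H_v$ depend on $u$ alone.

Fix $\rho\in(0,1]$ so small that $H_v^{-1}$ is bounded on $S(2\rho)$ and

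$$\|v-\hat v\|\le C\big(\|u-\hat u\|+\|H(x)\|\big)\quad\text{if }\hat x\in\Gamma,\ \|\pi(x-\hat x)\|\le2\rho.\tag{2.10}$$

In case (A), (2.10) follows from $H(x)=H'(\hat x)(x-\hat x)+o(\|x-\hat x\|)$, which holds uniformly on $\Gamma$. In case (B) it follows from $H_v(u)(v-\hat v)=H(x)-H(u,\hat v)$ and $H(\hat x)=0$. By (2.2) and (2.10),

$$\|p\|+\|H\|\le C\|F\|,\qquad \|F\|+\|F_u\|\le C(1+\|H\|)\qquad\text{on }S(2\rho).\tag{2.11}$$

**LEMMA 2.2.** *There is $d$ with $0<d\le\min\{1,\xi_t\}$ such that, if $x_n\in S(\rho)$, $\delta_n\le d$, and $\delta_nr_n\le d$, then the matrix in (1.2) is nonsingular and*

$$\|\Delta u_n\|+\delta_n\|\Delta v_n\|\le C\big(\delta_nr_n+\|\gamma(u_n)\|+\|g_3(y_n)\|/\delta_n\big).\tag{2.12}$$

*Proof.* We drop the index $n$. The equations for the step are

$$\begin{aligned}&q=p+p_v\Delta v-\delta V^{-1}f_uq,&&\quad g_1+g_{1,v}\Delta v+\delta g_{1,u}q=0,\\ &g_2+\delta g_2'q=0,&&\quad g_3+\delta g_3'q^y=0.\end{aligned}\tag{2.13}$$

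The $y$ rows of the first equation read

$$q^y=a+a'\Delta u.\tag{2.14}$$

Substitute (2.14) into the last equation, and let $\Lambda$ be the matrix with block rows $g_2'$ and $g_3'a'$. We obtain the equivalent system

$$\left[\begin{pmatrix}I&-p_v\\0&g_{1,v}\\ \Lambda&0\end{pmatrix}+O(\delta\|F_u\|)\right]\begin{pmatrix}q\\ \Delta v\end{pmatrix}=\begin{pmatrix}p\\-g_1\\-\delta^{-1}\gamma-\delta^{-2}(0,g_3)\end{pmatrix}.$$

The $y$ rows of $p_v$ vanish, so $\Lambda p_v=\gamma'p_v$. The Schur complement of $I$ in the leading matrix is therefore $H_v$, and that matrix has a bounded inverse. By (2.11) the perturbation is $O(\delta+\delta\|F\|)=O(d)$. The claims follow for small $d$. $\square$

From now on $h\le d$. Call $n\ge0$ *admissible* if $x_0,\dots,x_n$ are defined and

$$x_j\in S(\rho),\qquad r_j\ge h/d\qquad(0\le j\le n).$$

For these $j$, (1.3) gives $\delta_j=h/r_j\le d$. In particular $h\le r_j$, Lemma 2.2 applies, and $x_{n+1}$ is defined.

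The next lemma controls the feedback described in §1.2. In its application, $U_j$ measures the length of a step and $W_j$ measures the velocity needed to restore the position constraint, both in units of $h$. The constant $Q$ may be arbitrarily large.

**LEMMA 2.3.** *Let $Q>1$, and let the numbers $U_j,W_j\ge1$ satisfy, for all integers $j\le n$,*

$$U_j\le Q\max\{W_j,W_{j-1}\},\quad W_j\le Q\max\{U_j,W_{j-1}\},\quad W_{j+1}\le Q\max\{1,U_j/U_{j-1}\}.\tag{2.15}$$

*Then $W_j\le Q^6$ for all $j\le n+1$.*

*Proof.* Put $\sigma_j=\log_QU_j\ge0$ and $\omega_j=\log_QW_j\ge0$, and let $j\le n$. The third inequality gives $\omega_j\le1+\sigma_{j-1}$, so the first gives

$$\sigma_j\le2+\max\{\sigma_{j-1},\sigma_{j-2}\}.$$

If $\omega_j$ and $\omega_{j-1}$ both exceeded $3$, the third inequality would give $\sigma_{j-1}>\sigma_{j-2}+2$ and $\sigma_{j-2}>\sigma_{j-3}+2$. This contradicts the last display at index $j-1$. So either $\omega_j\le3$ or $\omega_{j-1}\le3$. Using the second inequality in the latter case, we get $\omega_j\le\sigma_j+4$ in both.

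Now insert $\omega_j\le\sigma_{j-1}+1$ and $\omega_{j-1}\le\sigma_{j-1}+4$ into the first inequality. This gives $\sigma_j\le\sigma_{j-1}+5$, and the third inequality gives $\omega_{j+1}\le6$. $\square$

**PROPOSITION 2.4.** *If $h$ is sufficiently small, then for every admissible $n$*

$$r_n\le C,\qquad \|\pi\Delta x_n\|\le Ch,\qquad \|q_n\|+\|\Delta v_n\|\le Cr_n,\tag{2.16}$$

$$\|q_n-p(x_{n+1})\|+\|g_1(x_{n+1})\|+\|\gamma(u_{n+1})\|+\|g_3(y_{n+1})\|\le Ch,\tag{2.17}$$

$$\|H(x_{n+1})\|\le\begin{cases}Ch&\text{in case (A)},\\ C(h+\|u_{n+1}-u^*\|^2)&\text{in case (B)}.\end{cases}\tag{2.18}$$

*Proof in case (A).* Here $\gamma=g_2$, and $r_n\le C$ because $S(\rho)$ is compact. If $\|g_2(u_n)\|\le h$, then (2.12) gives $\|\Delta u_n\|\le Ch$ and $\|q_n\|+\|\Delta v_n\|\le Cr_n$. Taylor's theorem and (2.13) then give $\|g_2(u_{n+1})\|\le Ch^2\le h$. Since $g_2(u_0)=0$, these bounds hold for every admissible $n$. Hence

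$$\|g_2'(u_n)q_n\|=\|g_2(u_n)\|/\delta_n\le Chr_n\le Ch.$$

The first two equations of (2.13) now yield

$$H(x_n)+H_v(x_n)\Delta v_n=O(h).$$

If $\|H(x_n)\|\le h^{1/2}$, it follows that $\|\Delta v_n\|\le Ch^{1/2}$. Since $H$ and $H_v$ are $C^1$,

$$\|H(x_{n+1})\|\le C(h+\|\Delta v_n\|^2)\le Ch\le h^{1/2}.$$

As $H(x_0)=0$, induction proves (2.18), and then $\Delta v_n=O(h)$. The remaining bounds in (2.17) follow from (2.13).

*Proof in case (B).* For admissible $j$, set

$$U_j=1+\frac{\|\Delta u_j\|}{h},\qquad W_j=1+\frac{\|g_3(y_j)\|}{h\delta_j},\qquad s_j=\frac{r_{j+1}}{r_j}.$$

Set $U_j=W_j=1$ for $j<0$. Since $W_0=1$, the inequalities (2.15) are trivial for $j<0$.

*Step 1: the steps have length $O(h)$.* Call step $j$ *short* if $\|\Delta u_j\|+\delta_j\|\Delta v_j\|\le h^{1/2}$. Step $0$ is short by (2.12), because $\gamma(u_0)=0$ and $g_3(y_0)=0$. Suppose that $n$ is admissible and that steps $0,\dots,n$ are short. Let $0\le j\le n$.

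By (2.14), $\|q_j^y\|\le\|a(u_i)\|+Ch^{1/2}$ for $i=j$ and, if $j\ge1$, for $i=j-1$. Since $\|a(u_i)\|\le C\min\{1,r_i\}$ and $h\le r_i$,

$$\|q_j^y\|^2\le C\min\{r_j,r_{j-1}\},\tag{2.19}$$

where $r_{j-1}$ is omitted if $j=0$. Taylor's theorem and (2.13) give

$$\begin{gathered}\|g_2(u_{j+1})\|\le C\|\Delta u_j\|^2,\qquad \|g_3(y_{j+1})\|\le C\delta_j^2\|q_j^y\|^2,\\ \|\gamma_3(u_{j+1})+g_3(y_j)/\delta_j\|\le C\big(\delta_j\|q_j^y\|^2+\|\Delta u_j\|^2\big).\end{gathered}\tag{2.20}$$

The last bound uses $a(u_{j+1})=q_j^y+O(\|\Delta u_j\|^2)$, $g_3'(y_{j+1})=g_3'(y_j)+O(\delta_j\|q_j^y\|)$, and $g_3'(y_j)q_j^y=-g_3(y_j)/\delta_j$. By (2.19) and shortness, all right sides in (2.20) are $O(h)$. Hence

$$1+\|\gamma(u_{j+1})\|/h\asymp W_j.\tag{2.21}$$

This also holds for $j=-1$. Inserting it into (2.12) gives

$$\|\Delta u_j\|+\delta_j\|\Delta v_j\|\le Ch\max\{W_j,W_{j-1}\}\tag{2.22}$$

for $0\le j\le n$, and also for $j=n+1$ if that index is admissible. This yields the first inequality of (2.15). The second follows from (2.21) and $\|\gamma(u_{j+1})\|\le\|\gamma(u_j)\|+C\|\Delta u_j\|$.

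For the third, we use that $F$ is affine in $v$ and that $\|v_j\|\le C(1+r_j)$ by (2.10)–(2.11). These give

$$F(x_{j+1})=-\begin{pmatrix}V(u_j)q_j\\0\end{pmatrix}+R_j,\qquad \|R_j\|\le C\big((1+r_j)\|\Delta u_j\|^2+\|\Delta u_j\|\,\|\Delta v_j\|\big).\tag{2.23}$$

Divide by $r_j=h/\delta_j$. We have $q_j/r_j=\Delta u_j/h$, and shortness gives $\|R_j\|/r_j\le C$. Therefore $1+s_j\asymp U_j$. If $j+1$ is admissible, then (2.19) and (2.20) give

$$W_{j+1}-1\le C\frac{\delta_j^2\|q_j^y\|^2}{h\delta_{j+1}}=Cs_j\frac{\|q_j^y\|^2}{r_j}\le Cs_j\min\{1,s_{j-1}^{-1}\}\le C\frac{U_j}{U_{j-1}},$$

where the minimum is read as $1$ if $j=0$.

Thus, if $n+1$ is admissible, (2.15) holds with a constant $Q$ independent of $n$ and $h$. By Lemma 2.3, the right side of (2.22) at $j=n+1$ is at most $CQ^6h$, so step $n+1$ is short when $h$ is small. By induction, every admissible step is short and satisfies

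$$\|\Delta u_j\|+\delta_j\|\Delta v_j\|\le Ch,\qquad W_j\le C,\qquad s_j\le C.$$

This proves the last two bounds in (2.16) and, through (2.20)–(2.21), the bounds on $\gamma$ and $g_3$ in (2.17).

*Step 2: the multipliers.* Let $n$ be admissible, and put $\mu=\|u_{n+1}-u^*\|^2+h^2$. Since $a(u^*)=0$, (2.14) and Step 1 give $\|q_j^y\|^2\le C\mu$ for $\max\{0,n-2\}\le j\le n$. Also $\delta_{j-1}=s_{j-1}\delta_j\le C\delta_j$ for $1\le j\le n$. So (2.20) gives $\|g_3(y_j)\|\le C\delta_j^2\mu$ for $\max\{0,n-1\}\le j\le n$. Using (2.20) again, with $h^2=\delta_nhr_n$, we find

$$\|\gamma(u_n)\|+\|\gamma(u_{n+1})\|\le C\delta_n(\mu+hr_n).$$

Since

$$\delta_n\gamma'(u_{n+1})q_n=\gamma(u_{n+1})-\gamma(u_n)+O(h^2),\tag{2.24}$$

it follows that $\|\gamma'(u_{n+1})q_n\|\le C(\mu+hr_n)$.

Step 1 and $h\le r_n$ give $\|R_n\|\le Chr_n$. Hence, by (2.23),

$$p(x_{n+1})=q_n+O(hr_n),\qquad g_1(x_{n+1})=O(hr_n).$$

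Consequently $\|H(x_{n+1})\|\le C(\mu+hr_n)$. As $\mu$ is bounded, (2.11) gives $r_{n+1}\le C(1+hr_n)$. When $Ch\le1/2$, this recursion bounds $r_n$ by $\max\{r_0,2C\}$. The remaining claims follow. $\square$

### 2.3. Global Convergence

We can now state the main result.

**THEOREM 2.5.** *Let Assumptions 2.1 and 2.2 hold. There are $\bar\delta,C>0$ and $\theta\in(0,1)$, depending only on $F$, $V$, $x_0$, and $\phi$, such that the following statements hold for $0<\delta_0\le\bar\delta$.*

1. *The iteration (1.2)–(1.3) is well defined, $\delta_n\ge\delta_0/C$ for all $n$, and $x_n\to x^*$.*
2. *There is $m\le C/\delta_0$ such that $\|e_m\|\le C\delta_0$ and the conclusions of Theorem 2.1 hold from index $m$ on.*
3. *If $\delta_{\max}=\infty$, the convergence is q-quadratic. Moreover, for $0<\varepsilon\le1/4$ we have $\|e_n\|\le\varepsilon$ whenever*
$$n\ge C\big(\delta_0^{-1}+\log\log(1/\varepsilon)\big).$$

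We need two more lemmas. The first describes the initial phase. Its proof removes the effect of the multiplier errors by an approximate projection onto $\gamma=0$, a device familiar from the error analysis of DAE integrators [8]. The projection appears only in the proof. Let $t_n=\sum_{j<n}\delta_j$.

**LEMMA 2.6.** *Let Assumption 2.1 hold and let $T>0$. There is $C_T$ such that, for all sufficiently small $h$, there is a first index $k$ with $t_k>T$, every $n<k$ is admissible, $k\le C_T/h$, and*

$$\|\pi(x_n-x(t_n))\|\le C_Th\qquad(0\le n\le k).$$

*Proof.* By the implicit function theorem applied to $H=0$, near each time the solution satisfies $v=\psi(u)$ and $u'=p(u,\psi(u))$ for some $C^1$ function $\psi$. So $x(t)$ is $C^1$, with $v'=-H_v^{-1}H_uu'$, and $x'$ is bounded. By local uniqueness the set $\{t:u'(t)=0\}$ is both open and closed in $[0,\infty)$. It does not contain $0$, so it is empty.

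On $S(2\rho)$, define

$$Y=p_vH_v^{-1},\qquad \bar p=p-YH.$$

Both are $C^1$ functions of $\pi x$ alone, since in case (B) $\bar p_v=p_v-YH_v=0$. We have $\bar p(x(t))=u'(t)$, and $\|\bar p\|\le C\|F\|$ by (2.11).

Let $n$ be admissible, and write $b_n=(0,\gamma(u_n))$, partitioned like $H$. By (2.16), $h^2\le Ch\delta_n$. Equation (2.24) holds in both cases, and together with (2.17) it gives

$$\delta_nH(x_{n+1})=b_{n+1}-b_n+O(h\delta_n).$$

Therefore

$$\Delta u_n=\delta_np(x_{n+1})+O(h\delta_n)=\delta_n\bar p(x_n)+Y(x_{n+1})(b_{n+1}-b_n)+O(h\delta_n).$$

Put $\tilde u_n=u_n-Y(x_n)b_n$. Then $\tilde u_0=u_0$ and $\tilde u_{n+1}=u_{n+1}+O(h)$. Since $(Y(x_{n+1})-Y(x_n))b_n=O(h^2)$,

$$\tilde u_{n+1}=\tilde u_n+\delta_n\bar p(x_n)+O(h\delta_n).\tag{2.25}$$

Suppose inductively that $t_n\le T$ and $\|\pi(x_j-x(t_j))\|\le h^{1/2}$ for $j\le n$. Since $\|u'\|$ has a positive minimum on $[0,T]$, for small $h$ we have $r_j\ge\|\bar p(x_j)\|/C\ge1/C_T$. So $n$ is admissible and $\delta_j\le C_Th$ for $j\le n$. By (2.16), $\|\pi(x_{n+1}-x(t_{n+1}))\|\le\rho$.

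Let $\epsilon_j=\|\tilde u_j-u(t_j)\|$. For $j\le n+1$,

$$\|\pi(x_j-x(t_j))\|\le C(\epsilon_j+h).$$

This is immediate in case (B), and follows from (2.10) and (2.18) in case (A). Subtracting $u(t_{j+1})=u(t_j)+\delta_j\bar p(x(t_j))+O(\delta_j^2)$ from (2.25) gives

$$\epsilon_{j+1}\le(1+C\delta_j)\epsilon_j+C_Th\delta_j\qquad(j\le n).$$

Since $\epsilon_0=0$ and $t_{n+1}\le T+1$, the discrete Gronwall inequality gives $\epsilon_{n+1}\le C_Th$. This closes the induction for small $h$. Finally, $\delta_j\ge h/C$ by (2.16), so $k$ exists and $k\le C_T/h$. $\square$

The second lemma shows that near $x^*$ the error is controlled by its component in $\operatorname{ran}P$ and by the constraint residuals $G=(g_3,\gamma,H)$.

**LEMMA 2.7.** *Under Assumptions 2.1 and 2.2, for $x$ near $x^*$,*

$$\|x-x^*\|\le C\big(\|P(x-x^*)\|_*+\|G(x)\|\big).$$

*Proof.* Since $G$ is $C^1$ and $G(x^*)=0$, it suffices to show that $P$ is injective on $X=\ker G'(x^*)$. All derivatives below are taken at $x^*$. Because $p(x^*)=0$,

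$$p'=-V^{-1}f',\qquad \gamma_3'=g_3'a',\qquad H'=(g_1',\ \gamma'p').$$

Given $w\in X$, define $\dot w$ by $\dot w_u=p'w$ and $\dot w_v=-H_v^{-1}H_u\dot w_u$. Then $H'\dot w=0$, $\gamma'\dot w_u=\gamma'p'w=0$, and $g_3'\dot w_y=\gamma_3'w_u=0$. So $\dot w\in X$. Also $g'w=0$, and hence

$$D(x^*)\dot w=(-f'w,0)=-Aw.$$

Thus $w=-K\dot w$. This shows that $X\subset KX$, and therefore $X\subset\operatorname{ran}K^N=\operatorname{ran}P$. $\square$

*Proof of Theorem 2.5.* Put $\zeta_n=Pe_n$. We first analyze one step of the middle phase. Let $\eta\in(0,\rho]$ be small; the constants in this analysis do not depend on $\eta$. Suppose that

$$n-1\text{ is admissible},\qquad \|\pi e_n\|\le\eta,\qquad h\le\eta.\tag{2.26}$$

By (2.10) with $\hat x=x^*$ and by (2.18),

$$\|e_n\|\le C(\|\pi e_n\|+h)\le C\eta.\tag{2.27}$$

So (2.3) and Lemma 2.7 apply at $x_n$ when $\eta$ is small. Proposition 2.4 gives $\|G(x_n)\|\le C(h+\|e_n\|^2)$. Absorbing the quadratic term, we obtain a constant $C_2$ with

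$$\|e_n\|\le C_2(\|\zeta_n\|_*+h).$$

Set $L=\max\{1/d,\,2\kappa C_2\}$, and suppose in addition that $r_n\ge Lh$. Then $n$ is admissible. Moreover $C_2h\le\|e_n\|/2$, so

$$\|e_n\|\le2C_2\|\zeta_n\|_*,\qquad \delta_n\|\zeta_n\|_*=\frac{h\|\zeta_n\|_*}{r_n}\ge\frac{h}{2\kappa C_2}.\tag{2.28}$$

By (2.16), $\|q_n\|+\|\Delta x_n\|\le C\|e_n\|$. Expanding the coefficients of the step equation about $x^*$ therefore gives

$$\delta_n^{-1}K(e_{n+1}-e_n)+e_{n+1}=O(\|e_n\|^2).$$

Apply $\delta_nJP$ and use (2.27) and (2.28). The result is

$$(I+\delta_nJ)\zeta_{n+1}=\zeta_n+O(\delta_n\eta\|\zeta_n\|_*).$$

Now fix $\eta$ so small that the last term has $*$-norm at most $\beta\delta_n\|\zeta_n\|_*/2$. By (2.4), (2.28), and $\delta_n\le1$,

$$\|\zeta_{n+1}\|_*\le\frac{1+\beta\delta_n/2}{1+\beta\delta_n}\|\zeta_n\|_*\le\|\zeta_n\|_*-\frac{\beta h}{4\kappa C_2(1+\beta)}.\tag{2.29}$$

By (2.16) and (2.28) we also have

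$$\|\pi e_{n+1}\|\le2C_2\|\zeta_n\|_*+Ch.\tag{2.30}$$

Next we join the phases. Let $k$ be the index from Lemma 2.6. Then

$$\|\pi e_k\|\le\sup_{t\ge T}\|x(t)-x^*\|+C_Th.$$

Choose first $T$ large and then $h$ small. By the last display and (2.27), we can arrange that (2.26) holds at $n=k$ and that the right side of (2.30) at $n=k$ is at most $\eta$. By (2.29) and (2.30), both properties pass from $n$ to $n+1$ as long as $r_n\ge Lh$.

The decrease in (2.29) can occur only $O(1/h)$ times. Hence there is a first $m\ge k$ with $r_m<Lh$, and $m\le C/h$. Condition (2.26) holds at $m$, so $\|e_m\|\le\kappa Lh$. If $r_m=0$, then $x_m=x^*$. Otherwise

$$\delta_m=\phi(h/r_m)\ge1/L,$$

because $1/L\le d\le\xi_t$. The number $L$ does not depend on $h$. So for small $h$, Theorem 2.1 applies at index $m$ with $\tau_0=1/L$. For $n<m$ we have $\delta_n=h/r_n\ge h/C$. Since $h=\delta_0r_0$, parts 1 and 2 follow.

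For part 3, put $\vartheta_n=\|e_n\|/\|e_m\|$. By (2.5) and (2.6), $\vartheta_n\le C\theta^{n-m}$ and $C\vartheta_{n+1}\le(C\vartheta_n)^2$. After a number of steps independent of $h$ we have $C\vartheta_n\le1/2$, and $O(\log\log(1/\varepsilon))$ further steps suffice. $\square$

In case (B) the proof never uses $H(x_0)=0$. The iteration may therefore be started from $(u_0,v_0)$ with any fixed $v_0$, and the constants then depend on $v_0$. Consistent initial multipliers need not be computed.

## 3. Examples

We verify the structural and stability hypotheses for two standard models, and then show where the theorem ends. The examples are analytical.

### 3.1. Incompressible Flow

A mixed discretization of the Navier–Stokes equations has the form

$$Mu'=-f_0(u)-B^Tv,\qquad Bu=b.$$

Here $f_0$ is smooth, $M$ is symmetric positive definite, and $B$ has full row rank once the pressure $v$ is normalized. This is case (A), and $H_v=-BM^{-1}B^T$ is nonsingular. If the columns of $Z$ form a basis of $\ker B$, Assumption 2.2 says that $Z^T(\lambda M+f_0'(u^*))Z$ is nonsingular for $\operatorname{Re}\lambda\ge0$. This is linear stability with respect to discretely divergence-free perturbations.

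If the discrete flow from consistent initial data tends to such a state, Theorem 2.5 shows that $\Psi$tc with a small first step finds it. A linear constraint could also be eliminated by hand, but the theorem applies equally to regular nonlinear constraints $g_2(u)=0$.

### 3.2. Constrained Mechanical Systems

Consider

$$y'=z,\qquad Mz'=-\nabla\Pi(y)-Bz-g_3'(y)^Tv,\qquad 0=g_3(y).$$

Here $\Pi$ and $g_3$ are $C^3$, the mass and damping matrices $M$ and $B$ are symmetric positive definite, and $g_3'$ has full row rank on $\Gamma$. This is case (B), with $H_v=-g_3'M^{-1}g_3'^T$.

Suppose that the trajectory tends to an equilibrium at which the Hessian $\mathcal L$ of $\Pi+v^{*T}g_3$ is positive definite on $\ker g_3'$. A null vector $w$ of the pencil in Assumption 2.2 satisfies $w_z=\lambda w_y$, $g_3'w_y=0$, and

$$\bar w_y^T(\lambda^2M+\lambda B+\mathcal L)w_y=0.$$

If $w_y\neq0$, this is a quadratic equation with positive coefficients, so $\operatorname{Re}\lambda<0$. If $w_y=0$, then $w=0$. Hence Theorem 2.5 applies directly to the index-three formulation.

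The following small system of type (B) shows that Lemma 2.6 cannot be extended to the multipliers:

$$\alpha'=-\alpha,\qquad y'=z,\qquad z'=v,\qquad 0=y-\alpha^2/2.\tag{3.1}$$

Its position variables are $(\alpha,y)$, and it has the solution

$$(\alpha,y,z,v)=(e^{-t},\ e^{-2t}/2,\ -e^{-2t},\ 2e^{-2t}).$$

Starting from the exact initial value, one step of (1.2) gives

$$\alpha_1=\frac1{1+\delta_0},\qquad z_1=-\alpha_1,\qquad v_1=\alpha_1.\tag{3.2}$$

Thus $v_1\to1$ as $\delta_0\to0$, whereas $v(t_1)\to2$.

For $n\ge1$ and finite steps, $z_{n+1}=-\alpha_n\alpha_{n+1}+\alpha_n^2\delta_{n-1}^2/(2\delta_n)$. With $s_j=\delta_j/\delta_{j+1}$, it follows that

$$v_{n+1}=\alpha_n\alpha_{n+1}+\alpha_n^2\big(s_{n-1}+\tfrac12s_{n-1}^2\big)-\tfrac12\alpha_{n-1}^2s_{n-1}s_{n-2}^2\qquad(n\ge2).$$

The multiplier depends on the ratios of the time steps, and SER computes these ratios from residuals that contain earlier multipliers. Reducing $\delta_0$ does not weaken this coupling, which is why Lemma 2.3 must allow an arbitrary constant $Q$.

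### 3.3. Nonlinear Multipliers and Higher Index

Recall [2] that a Hessenberg system of index $\nu$ has the form

$$0=g(X_1),\qquad X_i'=p_i(X_1,\dots,X_{i+1})\quad(1\le i<\nu),$$

with algebraic variable $X_\nu$. It is regular where $g'\,(\partial p_1/\partial X_2)\cdots(\partial p_{\nu-1}/\partial X_\nu)$ is nonsingular.

**THEOREM 3.1.** *For each $\nu\ge3$ there is a $C^\infty$ Hessenberg system of index $\nu$, with a solution $x(t)\to x^*$, that has the following properties.*

1. *The system is regular on $\Gamma$ and satisfies Assumption 2.2. If $\nu\ge4$, it is affine in its algebraic variable.*
2. *For every sequence of positive time steps, the iteration (1.2) from $x(0)$ is well defined and does not converge to $x^*$.*

*Proof.* Let $\chi$ be a smooth function with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Put

$$\psi(v)=\tfrac14\sin(8-4v),\qquad \Phi(v,w)=w-(1-\chi(w))\psi(v)-2\chi(w).$$

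For $\nu=3$, append to (3.1) the equations

$$\hat y'=\hat z,\qquad \hat z'=\Phi(v,w),\qquad 0=\hat y.$$

The blocks are $X_1=(\alpha,y,\hat y)$, $X_2=(z,\hat z)$, and $X_3=(v,w)$. Extend the solution of (3.1) by $\hat y=\hat z=0$ and $w=\psi(v)$. This solution converges, and $|w|\le1/4$ on $\Gamma$. The regularity matrix is $\partial(v,\Phi)/\partial(v,w)$, which is unit triangular on $\Gamma$. In the linearization at $x^*$, the constraints force every component except $\alpha$ to vanish. So the pencil is singular only at $\lambda=-1$.

The linear system for a step is nonsingular whenever $\Phi_w\ne0$. The equations from (3.1) determine $\alpha,y,z,v$ in turn. The others give $\hat y_{n+1}=\hat z_{n+1}=0$ and

$$\Phi+\Phi_v\Delta v_n+\Phi_w\Delta w_n=0.$$

At $(v_0,w_0)=(2,0)$ we have $\Phi=0$ and $\Phi_v=\Phi_w=1$. By (3.2), $w_1=2-v_1>1$ for every $\delta_0$. In the region $w>1$ we have $\Phi=w-2$. Hence every step is well defined and $w_n=2$ for all $n\ge2$. But $|w^*|\le1/4$.

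For $\nu\ge4$, append the equations $X_i'=X_{i+1}$ for $3\le i<\nu$, and extend the solution by differentiating $X_3(t)$. The new components tend to zero. The regularity matrix is unchanged, the pencil is still singular only at $\lambda=-1$, and $X_\nu$ enters affinely. In each step the new equations determine the new unknowns, and the old equations do not contain them. So again $w_n=2$ for $n\ge2$. $\square$

## 4. Conclusion

For smooth systems of the form (2.1), with the algebraic variables entering affinely when index-three constraints are present, $\Psi$tc with the SER rule and a small first step converges to the limit of a regular trajectory, provided that limit is linearly stable. The algorithm needs no projection, index reduction, or limiter on the step ratios, and its time steps cannot collapse. Theorem 3.1 shows that no step rule extends this statement to all Hessenberg systems of index three, or to all affine ones of any higher index.

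Our analysis assumes exact linear solves, and its constants may depend on the spatial mesh. It does not cover nonsmooth $F$ or higher-index systems that lack the form (2.1).
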